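# When Are Equal Risk Prices Jointly Arbitrage-Free? A Characterization of Mean–CVaR Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equal risk pricing quotes a derivative at the price that leaves its optimally hedged writer and buyer with the same risk. Each quote is known to be arbitrage-free on its own. We ask whether the quotes for different contracts are arbitrage-free together. When both parties use the same law-invariant convex risk measure, we prove that call prices are free of butterfly arbitrage in every one-period market if and only if this measure is a mixture of the mean and a single conditional value-at-risk (CVaR). Neither positive homogeneity nor comonotonic additivity is assumed. For recursive mean–CVaR measures and independent returns, one explicit martingale measure reproduces the equal risk prices of all convex Lipschitz payoffs, including Asian and lookback options. All bounded spectral risk measures give an arbitrage-free call surface under a shape condition that covers the usual lognormal models. Once dependent returns are allowed, two periods suffice to rule out every law-invariant convex risk measure except the mean.

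## 1 Introduction

In an incomplete market, a derivative can be priced by selecting a martingale measure or by solving a risk averse hedging problem. The first approach makes the prices of different contracts consistent with each other. The second ties each price to the risk that is actually borne, but usually gives different answers for the writer and the buyer [19].

Equal risk pricing (ERP), introduced by Guo and Zhu [9], extracts a single transaction price from the second approach. Marzban, Delage and Li [12] showed that, under convex risk measures, it is the midpoint of a fair price interval. They also showed that it lies in the contract's no-arbitrage interval under weak conditions [12, Lemma 2.2], as did Carbonneau and Godin [5, Theorem 2.1]. These guarantees concern one contract at a time. An equal risk price, however, serves for both buying and selling, so no bid–ask spread absorbs an inconsistency between contracts. To our knowledge, the joint consistency of these prices has not been studied.

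A small example shows what can go wrong. The interest rate is zero, the stock trades at 87, and its price next period is 50, 90, 120 or 140 with equal probabilities. Both parties use the mean semi-deviation $\rho(X)=\mathbb E[X]+\mathbb E[(X-\mathbb E[X])^+]$, a coherent measure from the family in [12, Example 3.1]. Consider buying the calls struck at 90 and 110 and selling two calls struck at 100. This position never has a negative payoff, yet at the prices of Table 1 it costs $-0.10$. The opportunity disappears if the parties use the average of the mean and CVaR. Appendix A gives the calculations.

| Risk measure | Price | Strike 90 | Strike 100 | Strike 110 | Butterfly |
|---|---|---|---|---|---|
| Mean semi-deviation | Writer's bound | 14.000 | 10.500 | 7.000 | |
| | Buyer's bound | 10.800 | 8.000 | 5.000 | |
| | Equal risk | 12.400 | 9.250 | 6.000 | **−0.100** |
| $\frac12\mathbb E+\frac12\mathrm{CVaR}_{1/2}$ | Writer's bound | 12.000 | 9.100 | 6.200 | |
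| | Buyer's bound | 10.857 | 8.071 | 5.286 | |
| | Equal risk | 11.429 | 8.586 | 5.743 | 0 |

*Table 1: Call prices in the four-scenario market.*

We make the following contributions.

- We identify all law-invariant convex risk measures whose equal risk call prices are free of butterfly arbitrage in every one-period market. They are exactly the mean–CVaR measures.
- With independent returns and recursive mean–CVaR measures, we give one explicit martingale measure that prices all convex Lipschitz payoffs. The two parties may use different parameters.
- We show that the shape of the return distribution can replace the restriction to mean–CVaR. If the reciprocal of each return density is convex, all bounded spectral measures give an arbitrage-free call surface.
- We show that, with dependent returns, every law-invariant convex risk measure other than the mean produces a butterfly arbitrage in some two-period market.

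The first result is also a new axiomatic characterization of mean–CVaR. Earlier characterizations of CVaR and its mixtures with the mean rest on attitudes toward risk concentration [18, 10], on representation as a Bayes risk [7], or on positive homogeneity together with axioms for optimized certainty equivalents [3]. Our axiom is the absence of arbitrage among three call options, and positive homogeneity is part of the conclusion. The last result is a "collapse to the mean" in the spirit of [2], although it starts from a convexity requirement instead of a linearity requirement.

Section 2 presents the model and the characterization. Section 3 treats dynamic hedging, and Section 4 concludes. The proofs are collected in the appendices.

## 2 Joint Consistency in the Equal Risk Pricing Framework

### 2.1 The Pricing Model

The market is frictionless, the interest rate is zero, and a stock with positive prices $S_0,\dots,S_K$ is traded. We write $\Delta S_{k+1}=S_{k+1}-S_k$. Risk measures act on losses. A *convex risk measure* is monotone and convex and satisfies $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. It is *law invariant* if $\rho(X)$ depends only on the distribution of $X$. We then regard it as a real-valued functional on $L^\infty([0,1))$, so that it applies in any market with bounded prices.

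Let $\rho^w$ and $\rho^b$ be the risk measures of the writer and the buyer. The bounds of the fair price interval of a payoff $F$ are

$$
p^w(F)=\inf_\xi\rho^w\Big(F-\sum_k\xi_k\Delta S_{k+1}\Big),\qquad 
p^b(F)=-\inf_\xi\rho^b\Big(-F-\sum_k\xi_k\Delta S_{k+1}\Big),
$$

where $\xi$ ranges over adapted strategies. When both are finite, the equal risk price is [12, Proposition 2.1]

$$
p^*(F)=\tfrac12\big(p^w(F)+p^b(F)\big).
$$

**Definition 1.** (Butterfly-free prices) Equal risk prices are *butterfly-free* if $C(\kappa):=p^*((S_K-\kappa)^+)$ is convex in the strike $\kappa>0$.

This is a standard necessary condition for the absence of static arbitrage [6]. Since $C$ is continuous, its failure gives strikes with $C(\kappa-h)-2C(\kappa)+C(\kappa+h)<0$. Four transactions of one contract each then yield a sure profit, even if prices are not proportional to quantity.

The writer's bound is always convex in the strike. Indeed, the writer's objective is jointly convex in $(\kappa,\xi)$, and partial minimization preserves convexity. Any butterfly arbitrage therefore originates with the buyer, although the writer's convexity may offset the buyer's concavity.

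### 2.2 Consistent Pricing with Law-Invariant Convex Risk Measures

Let $q_u(X)$ be the lower $u$-quantile of $X$. We put $\mathrm{CVaR}_\beta(X)=\frac1{1-\beta}\int_\beta^1q_u(X)\,du$ for $\beta<1$, and $\mathrm{CVaR}_1(X)=\operatorname{ess\,sup}X$.

**Definition 2.** (Mean–CVaR measure) A risk measure is *mean–CVaR* if it equals $(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}_\beta$ for some $\lambda,\beta\in[0,1]$.

By the dual representation of CVaR [8], the mean–CVaR measures other than the mean are exactly the functionals

$$
\rho_{a,b}(X)=\sup\{\mathbb E[ZX]:\ a\le Z\le b,\ \mathbb E[Z]=1\},\qquad 0\le a<1<b\le\infty, \tag{1}
$$

where $a=1-\lambda$ and $b=a+\lambda/(1-\beta)$.

**Definition 3.** (Regular market) A one-period market is *regular* for $\rho$ if it has finitely many equally likely scenarios and $\rho(-\xi\Delta S_1)\to\infty$ as $|\xi|\to\infty$.

Regularity strengthens the bounded market risk assumption of [12]. It excludes arbitrage in the stock and ensures that optimal hedges exist.

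**Theorem 2.1.** *Let both parties use the law-invariant convex risk measure $\rho$. The following are equivalent.*

1. *Equal risk prices are butterfly-free in every regular market.*
2. *The buyer's bound $p^b((S_1-\kappa)^+)$ is convex in $\kappa$ in every regular market.*
3. *Every regular market has a martingale measure $\mathbb Q$ such that $p^*(f(S_1))=\mathbb E_{\mathbb Q}[f(S_1)]$ for all convex Lipschitz $f$.*
4. *The measure $\rho$ is mean–CVaR.*

Thus every entropic measure, every expectile above level $1/2$, and every mixture of CVaRs at two or more distinct positive levels produces an arbitrage in some finite market. Since the writer's bound is always convex, the theorem also shows that mean–CVaR measures are exactly those with which a buyer obtains butterfly-free one-period prices against *every* writer with a convex risk measure and bounded market risk.

The main work is the implication $1\Rightarrow4$, which has three steps.

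1. We place the strikes in a wide gap between two clusters of stock prices. Reversing the fluctuations inside the clusters reverses the limiting butterfly price, so the no-arbitrage inequality becomes an identity.
2. This identity allows worst-case densities to be reflected on part of an event without losing optimality.
3. Reflection produces densities of vanishing penalty that essentially take only the smallest and largest possible values. This forces (1).

*Remark 1.* Monotonicity cannot be dropped. For the mean plus a multiple of the standard deviation, the dual set is an ellipsoid of signed densities. Its sections are centrally symmetric, so the equal risk price is linear in the payoff. The link between central symmetry and linearity of $X\mapsto\rho(X)-\rho(-X)$ is familiar in decision theory [16]. Our proof uses monotonicity through the fact that densities are bounded below.

## 3 Discrete Dynamic Formulations

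In Sections 3.1 and 3.2, each party applies a law-invariant coherent measure recursively to conditional distributions. We denote the conditional mappings by $\rho^i_k$, for $i\in\{w,b\}$. As in [12, Proposition 3.1], the prices are $p^w(F)=V_0^w$ and $p^b(F)=-V_0^b$, where

$$
V^w_K=F,\qquad V^b_K=-F,\qquad V^i_k=\inf_{\xi_k}\rho^i_k\big(V^i_{k+1}-\xi_k\Delta S_{k+1}\big). \tag{2}
$$

**Assumption 3.1.** The gross returns $G_k=S_k/S_{k-1}$ are independent and integrable, and they generate the filtration. For every $k$, the one-step measure $\rho$ of each party satisfies $-\rho(-G_k)\le1\le\rho(G_k)$.

These inequalities say that $\inf_\xi\rho(-\xi(G_k-1))=0$. This is the bounded conditional market risk condition of [12] in the present setting.

### 3.1 Recursive Mean–CVaR Measures

**Proposition 3.1.** *Suppose that Assumption 3.1 holds and that each party uses a recursive mean–CVaR measure, with its own $\lambda$ and its own $\beta<1$. There are martingale measures $\mathbb Q^+,\mathbb Q^-\ll\mathbb P$ such that, for every convex Lipschitz payoff $F=F(S_1,\dots,S_K)$,*

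$$
p^w(F)=\mathbb E_{\mathbb Q^+}[F],\qquad p^b(F)=\mathbb E_{\mathbb Q^-}[F].
$$

*Hence all these payoffs have equal risk prices given by the single martingale measure $(\mathbb Q^++\mathbb Q^-)/2$. It is equivalent to $\mathbb P$ if either party has $\lambda<1$.*

Returns remain independent under each of $\mathbb Q^\pm$. In every period, $\mathbb Q^-$ has density $b$ on one interval of return quantiles and density $a$ elsewhere, while $\mathbb Q^+$ has density $a$ on one interval and $b$ elsewhere. The martingale condition locates each interval. For calls, puts, and calls on the average or the maximum price, the two dynamic programs thus reduce to one scalar equation per party and period, followed by an expectation.

### 3.2 Recursive Spectral Risk Measures

A *bounded spectral* measure has the form $\rho(X)=\int_0^1q_u(X)\phi(u)\,du$, where $\phi$ is a bounded nondecreasing probability density. Theorem 2.1 excludes most of these measures, but its proof uses markets with gaps. A shape condition on the returns restores consistency.

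**Proposition 3.2.** *Suppose that Assumption 3.1 holds and that each party uses a recursive bounded spectral measure. Suppose that each $G_k$ has a density $f_k$ that is positive on an open interval and zero elsewhere, with $1/f_k$ convex on that interval. Then the equal risk call prices are convex in the strike and nondecreasing in the maturity. Moreover, they are the call prices of a nonnegative martingale started at $S_0$.*

The condition holds for all log-concave densities. It also holds for lognormal returns whose logarithm has standard deviation at most 2 per period, which covers the geometric Brownian market of [12].

### 3.3 The Case of Dependent Returns

Independence cannot be removed from Proposition 3.1. This is true both for the recursive criterion of [12] and for the terminal criterion used in [5].

**Proposition 3.3.** *Let both parties use a law-invariant convex risk measure $\rho\neq\mathbb E$. There is a finite, arbitrage-free, two-period market with bounded market risk in which equal risk prices are not butterfly-free. This holds whether $\rho$ is applied recursively or once to the terminal loss.*

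In particular, this applies to the worst-case measure over a finite set of scenarios. For $\rho=\mathbb E$, bounded market risk makes $\mathbb P$ a martingale measure, and prices are expectations. The mean is therefore the only measure that is consistent in all finite two-period markets.

## 4 Conclusion

Equal risk prices that are individually arbitrage-free need not be jointly so. In one period, the absence of butterfly arbitrage singles out the mean–CVaR family. For this family, consistency extends to convex path-dependent payoffs when returns are independent. With dependent returns, no risk averse law-invariant convex measure guarantees consistency, so computed price surfaces must be checked.

We have not classified the consistent *pairs* of different risk measures. It remains open whether some fixed writer can offset, in every one-period market, the concavity produced by a buyer outside the mean–CVaR family.

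## A Analytical Solution of the Four-Scenario Example

Suppose that $\rho(X)=\max_{Z\in\mathcal Z}\mathbb E[ZX]$ for a convex, weak*-compact set $\mathcal Z$ of bounded densities. The minimax theorem gives, for integrable $X$ and $\Delta S_1$,

$$
\inf_\xi\rho(X-\xi\Delta S_1)=\max\{\mathbb E[ZX]:\ Z\in\mathcal Z,\ \mathbb E[Z\Delta S_1]=0\}, \tag{3}
$$

provided that the set on the right is nonempty.

For the mean semi-deviation, $\mathcal Z$ consists of the densities $1+h-\mathbb E[h]$ with $h\in[0,1]^4$. The martingale condition is

$$
50(1-h_1)+10(1-h_2)+20h_3+40h_4=8.
$$

Its solutions form a simplex, whose four vertices give the following densities and call values.

| $Z$ | Strike 90 | Strike 100 | Strike 110 |
|---|---|---|---|
| $(1.38,1.54,0.54,0.54)$ | 10.8 | 8.1 | 5.4 |
| $(1.70,0.90,0.70,0.70)$ | 14 | 10.5 | 7 |
| $(1.40,1.40,0.80,0.40)$ | 11 | 8 | 5 |
| $(1.45,1.45,0.45,0.65)$ | 11.5 | 8.75 | 6 |

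The column maxima and minima are the bounds in the first half of Table 1. For $\frac12\mathbb E+\frac12\mathrm{CVaR}_{1/2}$, the construction of Appendix C.1 gives $\mathbb Q^+=(75,67,25,33)/200$ and $\mathbb Q^-=(97,105,43,35)/280$, which yield the second half.

## B Proofs for Section 2

We prove Theorem 2.1. The implication $3\Rightarrow1$ is immediate, and $2\Rightarrow1$ follows from the convexity of the writer's bound. The implications $4\Rightarrow2$ and $4\Rightarrow3$ follow from Proposition 3.1 with $K=1$, whose proof does not use this appendix. Here regularity implies Assumption 3.1, and with $n$ equally likely scenarios one can replace $\beta=1$ by $\beta=1-1/n$.

For the rest of this appendix we assume statement 1 and prove statement 4.

### B.1 Duality on Finite Grids

Let $\mathcal S$ be the space of functions on $[0,1)$ that are constant on the cells $[i/n,(i+1)/n)$ of some grid, with the supremum norm $\|\cdot\|$. Any finitely many such functions share a grid. An *event* is a nonempty set whose indicator lies in $\mathcal S$. A *rearrangement* of a function is obtained by permuting the cells of a sufficiently fine grid. A *density* is a $Z\in\mathcal S$ with $Z\ge0$ and $\mathbb E[Z]=1$. Define

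$$
\alpha(Z)=\sup_{X\in\mathcal S}\{\mathbb E[ZX]-\rho(X)\},\qquad \mathcal D=\{\text{densities } Z:\ \alpha(Z)<\infty\}.
$$

We call $Z\in\mathcal D$ *optimal for $X$* if $\rho(X)=\mathbb E[ZX]-\alpha(Z)$. We use three standard facts.

**(F1)** The penalty $\alpha$ is nonnegative, convex and invariant under rearrangement. Replacing a function on an event by its average there gives a convex combination of rearrangements, so it increases neither $\rho$ nor $\alpha$. In particular, $\rho\ge\mathbb E$ on $\mathcal S$ and $\alpha(1)=0$.

**(F2)** On a fixed grid, $\rho$ is a finite convex function on $\mathbb R^n$. Its subgradients at $X$, for the pairing $\mathbb E[ZX]$, are densities by monotonicity and translation invariance. They are optimal for $X$, because (F1) allows the supremum defining $\alpha(Z)$ to be restricted to that grid. Hence $\rho(X)=\max_{Z\in\mathcal D}\{\mathbb E[ZX]-\alpha(Z)\}$.

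**(F3)** If $Z$ is optimal for $X$ and $X(\omega)<X(\omega')$, then $Z(\omega)\le Z(\omega')$. Otherwise, exchanging two cells would increase $\mathbb E[ZX]$ without changing $\alpha(Z)$.

For an event $B$ and $m\in\mathbb R$, let $\mathcal D(B,m)=\{Z\in\mathcal D:\mathbb E[Z1_B]=m\}$. We call $(B,m)$ *admissible* if there are $Z',Z''\in\mathcal D$ with $\mathbb E[Z'1_B]<m<\mathbb E[Z''1_B]$. Testing against $Z'$ when $t\ge0$ and against $Z''$ when $t<0$ gives constants $\delta>0$ and $c_0<\infty$ such that

$$
\rho\big(X-t(1_B-m+H)\big)\ge(\delta-\|H\|)|t|-\|X\|-c_0\qquad(X,H\in\mathcal S,\ t\in\mathbb R). \tag{4}
$$

For an admissible pair we therefore have

$$
R(X):=\min_{t\in\mathbb R}\rho\big(X-t(1_B-m)\big)=\max_{Z\in\mathcal D(B,m)}\{\mathbb E[ZX]-\alpha(Z)\}. \tag{5}
$$

Indeed, the minimum exists by (4), and it dominates the right side by the definition of $\alpha$. At a minimizer, the subdifferential chain rule [14, Theorem 23.9] gives a subgradient $Z$ of $\rho$ with $\mathbb E[Z(1_B-m)]=0$, and this $Z$ gives equality. We write

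$$
O(X)=R(X)-R(-X).
$$

This function is odd and continuous.

### B.2 From Butterfly Spreads to a Reflection Property

**Lemma B.1.** *Let $(B,m)$ be admissible. If $U\in\mathcal S$ vanishes outside $B$ and $W\in\mathcal S$ vanishes on $B$, then $O(W+sU)=O(W)+sO(U)$ for all $s\in\mathbb R$.*

*Proof.* Consider the market

$$
S_0=L(1+m),\qquad S_1=L(1+1_B)+U-W.
$$

Here $\Delta S_1=L(1_B-m+H_L)$ with $H_L=(U-W)/L$. For large $L$, prices are positive and the market is regular by (4).

Fix $\theta\in(0,1)$ and take the strike $\kappa=L(1+\theta)$. For large $L$, the call is in the money exactly on $B$, so

$$
(S_1-\kappa)^+=(1-\theta)Lm+(1-\theta)\Delta S_1+X_\theta,\qquad X_\theta:=\theta U+(1-\theta)W.
$$

The term in $\Delta S_1$ is absorbed by the hedge. Thus

$$
2C(L(1+\theta))-2(1-\theta)Lm=\inf_t\rho\big(X_\theta-t(1_B-m+H_L)\big)-\inf_t\rho\big(-X_\theta-t(1_B-m+H_L)\big).
$$

By (4), both infima can be restricted to a bounded interval that does not depend on large $L$. Since $\rho$ is 1-Lipschitz, the right side converges to $O(X_\theta)$ as $L\to\infty$. The left side is convex in $\theta$ by statement 1. Hence $\theta\mapsto O(X_\theta)$ is convex on $(0,1)$.

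The same argument applied to $(-U,-W)$ shows that $\theta\mapsto O(-X_\theta)=-O(X_\theta)$ is convex. By continuity,

$$
O(\theta U+(1-\theta)W)=\theta O(U)+(1-\theta)O(W),\qquad\theta\in[0,1].
$$

Taking $W=0$ or $U=0$, and using rescaling and oddness, we get $O(sU)=sO(U)$ and $O(sW)=sO(W)$ for all real $s$. It remains to apply the identity to $(2sU,2W)$ with $\theta=1/2$. ∎

**Lemma B.2.** *Let $(B,m)$ be admissible, let $z=m/\mathbb P(B)$, and let $A\subset B$ be an event. Let $z_-$ and $z_+$ be the infimum and supremum of $\mathbb E[Z\mid A]$ over $\mathcal D(B,m)$. If $X\in\mathcal S$ is constant on $B$, then some $Z^*\in\mathcal D(B,m)$ attains the maximum in (5), is optimal for $X-t1_B$ for some $t\in\mathbb R$, and satisfies*

$$
\mathbb E[Z^*\mid A]=z_-+z_+-z.
$$

*Proof.* After subtracting a constant, we may assume that $X=0$ on $B$. Put $U=1_A/\mathbb P(A)$ and $z^*=z_-+z_+-z$. By (5), as $s\to\infty$ we have $R(sU)/s\to z_+$ and $R(-sU)/s\to-z_-$. Lemma B.1 then gives $O(U)=z_-+z_+$.

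By (F1), a maximizer in (5) for $-X$ can be averaged on $B$, so that it equals $z$ there. Testing against this maximizer gives $R(-X-sU)\ge R(-X)-sz$ for every real $s$. By Lemma B.1,

$$
R(X+sU)=R(-X-sU)+O(X)+s(z_-+z_+)\ge R(X)+sz^*.
$$

Let $t$ attain the minimum in (5) for $X$. The last inequality shows that $(0,t)$ minimizes

$$
(s,t')\mapsto\rho\big(X+sU-t'(1_B-m)\big)-sz^*.
$$

The chain rule gives a subgradient $Z^*$ of $\rho$ at $X-t(1_B-m)$ with $\mathbb E[Z^*U]=z^*$ and $\mathbb E[Z^*1_B]=m$. By (F2), it has the stated properties. ∎

### B.3 Low Densities Come at No Cost

If $\mathcal D=\{1\}$, then $\rho=\mathbb E$ on $\mathcal S$, and Step 4 below completes the proof. We may therefore assume that

$$
a:=\inf_{Z\in\mathcal D}\min Z\in[0,1),\qquad b:=\sup_{Z\in\mathcal D}\max Z\in(1,\infty].
$$

**Lemma B.3.** *For every $X\in\mathcal S$ and $y\in(a,1]$,*

$$
h(y):=\sup\{\mathbb E[ZX]-\alpha(Z):\ Z\in\mathcal D,\ \min Z\le y\}=\rho(X).
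$$

*Proof.* By rearrangement, we may take $X$ nondecreasing and restrict the supremum to nondecreasing $Z$. The constraint then becomes the linear condition $Z(0)\le y$. Hence $h$ is concave. It is also finite and nondecreasing, and $h(1)=\rho(X)$.

Fix $y$ with $a<y<a+(1-a)/3$ and put $y'=a+\frac23(y-a)$. It suffices to prove that $h(y')\ge h(y)$. Concavity and monotonicity then make $h$ constant on $[y',1]$, and $y'$ can be taken arbitrarily close to $a$.

Take $Z\in\mathcal D$ with $z:=\min Z\in(y',y]$. We construct a density with at least the same objective value and with minimum at most $y'$. Choose $Z_0\in\mathcal D$ with $a_0:=\min Z_0\le a+(y-a)/6$. Choose an event $B\subset\{Z=z\}$ on which $X$ is constant, with $\mathbb P(B)$ no larger than $\mathbb P(Z_0=a_0)$ and $\mathbb P(Z_0=\max Z_0)$. Put $m=z\mathbb P(B)$ and choose $A\subset B$ with $\mathbb P(A)=\mathbb P(B)/3$.

One rearrangement of $Z_0$ equals $a_0<z$ on $B$. Since $1\in\mathcal D$ and $z<1$, the pair $(B,m)$ is admissible. Another rearrangement equals $a_0$ on $B\setminus A$ and $\max Z_0>1$ on $A$. Because $a_0<3z-2a_0<1$, a convex combination of these two rearrangements equals $a_0$ on $B\setminus A$ and $3z-2a_0$ on $A$. This combination lies in $\mathcal D(B,m)$, so $z_+\ge3z-2a_0$. We also have $z_-\ge a$.

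Let $Z^*$ be given by Lemma B.2. Its objective value is at least that of $Z$, since $Z\in\mathcal D(B,m)$. Moreover $\mathbb E[Z^*\mid A]\ge a+2z-2a_0$, so

$$
\min Z^*\le\mathbb E[Z^*\mid B\setminus A]=\frac{3z-\mathbb E[Z^*\mid A]}2\le a_0+\frac{z-a}2\le y'.\qquad∎
$$

### B.4 Completion of the Proof of Theorem 2.1

By (F2) and $\alpha\ge0$, we have $\rho\le\rho_{a,b}$ on $\mathcal S$. For the reverse inequality, fix $Y\in\mathcal S$, numbers $a<l<1<u<b$, and $\eta>0$. Choose $\gamma>0$ with $a+\gamma\le l$ and $u+\gamma<b$.

**Step 1 (Two auxiliary densities).** Some $Z_0\in\mathcal D$ has $\max Z_0>u+\gamma$. With $A_0=\{Z_0=\max Z_0\}$, it follows that $\rho(s1_{A_0})>s(u+\gamma)\mathbb P(A_0)$ for large $s$. Applying Lemma B.3 to $s1_{A_0}$ and using $\alpha\ge0$, we obtain $Z_1\in\mathcal D$ with

$$
\min Z_1\le a+\gamma/2,\qquad\max Z_1>u+\gamma.
$$

Choose a rational $r\in(0,1)$ so small that

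$$
z:=r\max Z_1+(1-r)\min Z_1\in(a,a+\gamma).
$$

Applying Lemma B.3 to $X=0$, we obtain $Z_2\in\mathcal D$ with $\min Z_2<z$ and $\alpha(Z_2)<\eta$.

**Step 2 (Choice of the events).** Choose an event $B$ on which $Y$ is constant. We take $\mathbb P(B)$ no larger than $\eta$, and no larger than the probability of any level set of $Z_1$ or $Z_2$. Put $m=z\mathbb P(B)$ and choose $A\subset B$ with $\mathbb P(A)=r\mathbb P(B)$.

A rearrangement of $Z_2$ equals $\min Z_2<z$ on $B$, while $z<1$. Thus $(B,m)$ is admissible. Mixing this rearrangement with the constant 1 gives $Z_3\in\mathcal D(B,m)$ with $\alpha(Z_3)<\eta$.

A rearrangement of $Z_1$ equals $\max Z_1$ on $A$ and $\min Z_1$ on $B\setminus A$. It lies in $\mathcal D(B,m)$, so $z_+>u+\gamma$. Consequently,

$$
z_-+z_+-z>a+(u+\gamma)-(a+\gamma)=u.
$$

**Step 3 (Reflection).** Apply Lemma B.2 to $X=\eta Y$. Comparing $Z^*$ with $Z_3$ in (5) gives

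$$
\alpha(Z^*)\le\eta(1+2\|Y\|).
$$

The average of $Z^*$ on $B$ is $z<l$, and its average on $A$ exceeds $u$. So $Z^*$ takes on $B$ both a value below $l$ and a value above $u$.

The density $Z^*$ is optimal for $\eta Y-t1_B$, which equals a constant $\eta c$ on $B$. By (F3), outside $B$ we have

$$
Z^*<l\ \text{ where }Y<c,\qquad Z^*>u\ \text{ where }Y>c.
$$

These implications remain true when $c$ is replaced by the nearest point of $[-\|Y\|,\|Y\|]$, so we may assume that $|c|\le\|Y\|$.

Let $Z'$ be any density with values in $[l,u]$. Then $(Z^*-Z')(Y-c)\ge0$ outside $B$, and $\mathbb E[(Z^*+Z')1_B]\le(1+u)\eta$. Hence

$$
\mathbb E[Z^*Y]-\mathbb E[Z'Y]=\mathbb E[(Z^*-Z')(Y-c)]\ge-2\|Y\|(1+u)\eta.
$$

It follows that

$$
\rho(Y)\ge\mathbb E[Z^*Y]-\alpha(Z^*)\ge\mathbb E[Z'Y]-\eta\big(1+2(2+u)\|Y\|\big).
$$

Letting $\eta\downarrow0$ gives $\rho(Y)\ge\mathbb E[Z'Y]$.

Every density $Z'\in\mathcal S$ with values in $[a,b]$ is the limit of the densities $(1-\epsilon)Z'+\epsilon$, each of which takes values in some interval $[l,u]$ as above. Densities in $\mathcal S$ suffice in (1) when $Y\in\mathcal S$, as one sees by averaging over cells. Thus $\rho=\rho_{a,b}$ on $\mathcal S$.

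**Step 4 (Extension to bounded losses).** By law invariance, we may take a bounded $Y$ to be nondecreasing on $[0,1)$. Let $Y_n^-\le Y\le Y_n^+$ be its cellwise infimum and supremum on the grid with $n$ cells. Both converge to $Y$ in $L^1$, and their maxima converge to $\operatorname{ess\,sup}Y$. Hence the values of any mean–CVaR measure at $Y_n^\pm$ converge to its value at $Y$. Since $\rho(Y_n^-)\le\rho(Y)\le\rho(Y_n^+)$, the identity extends to $L^\infty$. ∎

## C Proofs for Section 3

### C.1 Proof of Proposition 3.1

The argument uses the cut criterion of Karlin and Novikoff [11]. The interval construction is the one behind the shadow of an atom in [1]. For super- and sub-hedging prices, the use of extreme measures in convex order appears in [15].

**Step 1 (One period).** Let $G$ be a return, realized on $(0,1)$ as its quantile function. The case of the mean is trivial, so let $\rho=\rho_{a,b}$ with $0<\beta<1$. Put

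$$
\mathcal M=\{Z:\ a\le Z\le b,\ \mathbb E[Z]=\mathbb E[ZG]=1\}.
$$

This set is nonempty by Assumption 3.1. We claim that there are $Z^\pm\in\mathcal M$ such that

$$
\mathbb E[Z^-f(G)]\le\mathbb E[Zf(G)]\le\mathbb E[Z^+f(G)] \tag{6}
$$

for all $Z\in\mathcal M$ and all convex Lipschitz $f$.

Suppose first that $\rho(G)=1$ or $-\rho(-G)=1$. Then every $Z\in\mathcal M$ extremizes $\mathbb E[ZG]$ over the set in (1). It therefore equals $a$ on one side of a fixed quantile of $G$ and $b$ on the other. All elements of $\mathcal M$ induce the same law of $G$, and (6) holds.

Otherwise, consider the density equal to $b$ on $(s,s+1-\beta)$ and to $a$ elsewhere. As $s$ runs over $[0,\beta]$, the corresponding mean of $G$ moves continuously from $-\rho(-G)$ to $\rho(G)$. It equals 1 at some interior $s$, which defines $Z^-$. In the same way we obtain $Z^+\in\mathcal M$ equal to $a$ on an interval $(s,s+\beta)$ with $0<s<1-\beta$, and to $b$ elsewhere.

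For either interval, let $\ell$ be the affine function that agrees with $f$ at the values of $G$ at the two endpoints. If these values coincide, take a supporting line. Then $(f-\ell)(G)$ is nonpositive on the interval and nonnegative outside it. For $Z\in\mathcal M$,

$$
\mathbb E[(Z-Z^\pm)f(G)]=\mathbb E[(Z-Z^\pm)(f-\ell)(G)].
$$

The integrand on the right is nonnegative for $Z^-$ and nonpositive for $Z^+$. This proves (6). By (3),

$$
\inf_\xi\rho\big(\pm f(G)-\xi(G-1)\big)=\pm\mathbb E[Z^\pm f(G)]. \tag{7}
$$

**Step 2 (Backward induction).** Let $\mu_k^+$ be the law of $G_k$ under the writer's $Z^+$, and let $\mu_k^-$ be its law under the buyer's $Z^-$. Put $\mathbb Q^\pm=\bigotimes_k\mu_k^\pm$. Each factor has mean 1, so these are martingale measures. Their densities lie in $[a^K,b^K]$, with the parameters of the relevant party.

The path $(S_1,\dots,S_K)$ is affine in each $G_k$ when the other returns are fixed. Hence $F$ is convex and Lipschitz in each return separately. Its Lipschitz constant is bounded by a multi-affine function of the other returns. Integrating later returns against laws of mean 1 preserves these properties. We can therefore apply (7) at each stage of (2), obtaining $V_0^w=\mathbb E_{\mathbb Q^+}[F]$ and $V_0^b=-\mathbb E_{\mathbb Q^-}[F]$. ∎

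### C.2 Proof of Proposition 3.2

We use the following one-dimensional case of Borell's theorem [4]. If $G$ has a density as in the proposition, then for nonempty intervals $I_0,I_1$ and $\tau\in[0,1]$,

$$
\mathbb P\big(G\in(1-\tau)I_0+\tau I_1\big)\ge\min\{\mathbb P(G\in I_0),\mathbb P(G\in I_1)\}. \tag{8}
$$

Deducing convexity of quantiles from such inequalities is a standard device in chance-constrained optimization [13].

For one period and one party, define

$$
T^+v(x)=\inf_\xi\rho\big(v(xG)-\xi x(G-1)\big),\qquad T^-v=-T^+(-v).
$$

The writer's bound is obtained by composing operators $T^+$, and the buyer's bound by composing operators $T^-$.

**Step 1 (Bounds and maturity).** Both operators are monotone, and they fix affine functions by Assumption 3.1. Hence all call value functions lie between $(x-\kappa)^+$ and $x$. In particular, one application of $T^\pm$ can only increase the call payoff. By monotonicity, prices are nondecreasing in the maturity.

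Since $T^+$ is sublinear and $T^+0=0$, we also have $T^-v(x)\le T^+v(x)\le\|\phi\|_\infty\mathbb E[v(xG)]$ for $v\ge0$. Thus call prices tend to zero as $\kappa\to\infty$.

**Step 2 (Convexity in the spot price).** Let $v$ be convex with $0\le v(x)\le x$. The function $T^+v$ is convex because $(x,\zeta)\mapsto\rho(v(xG)-\zeta(G-1))$ is jointly convex. For the buyer, put $v_\xi(s)=v(s)-\xi s$. Then

$$
T^-v(x)=\sup_\xi\Big\{\xi x+\int_0^1q_u\big(v_\xi(xG)\big)\,\phi(1-u)\,du\Big\}.
$$

It suffices to show that $x\mapsto q_u(v_\xi(xG))$ is convex for fixed $\xi$ and $u\in(0,1)$.

Take $x_0,x_1>0$. Let $w_i=q_u(v_\xi(x_iG))$ and $I_i=\{g>0:v_\xi(x_ig)\le w_i\}$. Each $I_i$ is an interval with $\mathbb P(G\in I_i)\ge u$. For $\theta\in[0,1]$, put $x=(1-\theta)x_0+\theta x_1$ and $\tau=\theta x_1/x$. If $g=(1-\tau)g_0+\tau g_1$ with $g_i\in I_i$, then $xg=(1-\theta)x_0g_0+\theta x_1g_1$, and so

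$$
v_\xi(xg)\le(1-\theta)w_0+\theta w_1.
$$

By (8), this inequality holds at $g=G$ with probability at least $u$. Therefore $q_u(v_\xi(xG))\le(1-\theta)w_0+\theta w_1$.

**Step 3 (Convexity in the strike).** Positive homogeneity gives $v(x;\kappa)=\kappa\,v(x/\kappa;1)$ for each party's call value. This is the perspective of a convex function, so it is convex in $\kappa$.

Together with Step 1, this shows that the equal risk prices at each maturity are the call prices of a law on $[0,\infty)$ with mean $S_0$. These laws increase in convex order. By Strassen's theorem [17], such a sequence of laws is the sequence of marginals of a martingale. ∎

For a lognormal density, $1/f(g)$ is proportional to $e^{\psi(\log g)}$ with $\psi(y)=y+(y-\mu)^2/(2\sigma^2)$. Its second derivative has the sign of $\psi''+(\psi')^2-\psi'$, which is at least $\sigma^{-2}-1/4$. The shape condition therefore holds when $\sigma\le2$.

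### C.3 Proof of Proposition 3.3

If $\rho$ is not mean–CVaR, take a market supplied by Theorem 2.1 and set $S_2=S_1$.

Otherwise $\rho=\rho_{a,b}$ with $a<1<b$. Choose $z\in(a,1)$ with $a+3(z-a)\le b$, and a rational $\epsilon\in(0,1)$ with $(1-a\epsilon)/(1-\epsilon)\le b$. Let $B$ be the disjoint union of events $A_1,A_2,A_3$, each of probability $\epsilon/3$ and revealed at time 1. Set

$$
S_0=5+5z\epsilon,\qquad S_1=5+5\cdot1_B.
$$

The densities in (1) can give $B$ any mass in $[a\epsilon,\epsilon]$, so the first period is regular. Outside $B$, let $S_2=S_1$. On $B$, the second period is binomial, as in the following table. The last column is the replication cost of the call with strike $10+y$, for $|y|\le1$.

| Event | Values of $S_2$ | Probabilities | Replication cost |
|---|---|---|---|
| $A_1$ | $9,\ 12$ | $2/3,\ 1/3$ | $c_1(y)=(2-y)/3$ |
| $A_2$ | $8,\ 11$ | $1/3,\ 2/3$ | $c_2(y)=2(1-y)/3$ |
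| $A_3$ | $7,\ 13$ | $1/2,\ 1/2$ | $c_3(y)=(3-y)/2$ |

The call is worthless outside $B$. The second increment has conditional mean zero, so the second-period hedge does not affect the conditional mean of the loss. Replication replaces the loss by this conditional mean. It is optimal for the recursive criterion because $\rho\ge\mathbb E$. It is optimal for the terminal criterion because (1) gives $\rho(X)\ge\rho(\mathbb E[X\mid\mathcal F_1])$.

Both criteria thus reduce to the one-period problem (3) on the four atoms of $\mathcal F_1$. The martingale condition is $\mathbb Q(B)=z\epsilon$. With $w=(z-a)\epsilon>0$, the feasible measures are exactly those with

$$
\mathbb Q(A_i)=a\epsilon/3+w\pi_i
$$

for a probability vector $\pi$. The remaining density bounds hold by our choice of $z$ and $\epsilon$. Since $c_3\ge\max(c_1,c_2)$ on $[-1,1]$,

$$
C(10+y)=\frac{a\epsilon}3\sum_{i=1}^3c_i(y)+\frac w2\Big(c_3(y)+\min\{c_1(y),c_2(y)\}\Big).
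$$

Every term is affine in $y$ except the minimum, which takes the values $1$, $2/3$ and $0$ at $y=-1,0,1$. Therefore

$$
C(9)-2C(10)+C(11)=-\frac w6<0.\qquad∎
$$
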